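# On what some adaptive Monte Carlo schemes inherit from their limiting kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-level adaptive Monte Carlo schemes in which each move uses a point drawn uniformly from the past of an auxiliary chain. Such a scheme imitates a limiting kernel $K$, and Atchadé showed that the imitation has a cost in asymptotic variance. We ask what can be guaranteed when only $K$ and the auxiliary chain are known to behave well. If both are uniformly ergodic, the strong law and the central limit theorem hold for bounded measurable functions, with no containment or continuity condition. If $K$ is only geometrically ergodic, the sampler can be almost surely transient, even when the auxiliary chain is an i.i.d. sample from the target. For i.i.d. auxiliary chains and a limiting kernel that mixes in $\tau$ steps, the asymptotic variance is at most three times that of $K$, yet the worst-case burn-in lies between $c2^\tau$ and $C\tau2^\tau$. On spaces of at most $e^d$ points, $d\ge\tau^2$, this worst case is $\min(2^\tau,\tau d)$ up to a factor $O(\log^2d)$. The lower bounds use specially constructed moves, not the equi-energy move.

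## 1. Introduction

Some efficient Markov kernels cannot be simulated, because each step calls for an exact draw from a distribution $\nu$. Interacting Markov chain Monte Carlo replaces this draw with a point from the past of an auxiliary chain that targets $\nu$. The equi-energy (EE) sampler of [11] is the best known example. The transition at time $n$ is then a random kernel $P_{\mu_n}$, indexed by the empirical measure $\mu_n$ of the auxiliary chain. The design is justified by the quality of the limiting kernel $K=P_\nu$.

Atchadé [2] formulated a general class of such algorithms and asked whether they perform as well as $K$. For the EE sampler he found that the asymptotic variance contains an additional term. Fort, Moulines, Priouret and Vandekerkhove [8] pointed out a gap in his proof and obtained the correct coefficient for this term. Bercu, Del Moral and Doucet [5] proved a central limit theorem for any number of levels. These results, like the laws of large numbers in [1, 7], assume that the kernels $P_\mu$ are themselves ergodic, with some control on their rates in the spirit of the containment condition of [14]. They do not say what follows from the quality of $K$ alone.

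We answer this question for two levels and unweighted resampling, as in the central limit theorem of [2], but for an arbitrary move. There are three main results.

1. If $K$ and the auxiliary chain are uniformly ergodic, the strong law and the central limit theorem hold for all bounded measurable functions (Theorem 3.1). This is so even when the invariant laws of the kernels $P_{\mu_n}$ stay away from the target forever.
2. Uniform ergodicity of $K$ cannot be relaxed to geometric ergodicity, however strong the drift and however rare the resampling (Theorem 3.2).
3. Suppose that the auxiliary chain is i.i.d. and that $K$ mixes in $\tau$ steps. The sampler can start in equilibrium, leave it, and stay away for about $2^\tau$ steps (Theorem 3.3). A burn-in of order $\tau2^\tau$ always suffices, so the base $2$ is sharp (Theorem 3.4).

In the third setting the asymptotic variance is within a factor three of that of $K$, so a variance comparison misses an exponentially large loss. Our examples belong to the general class of [2], but they are not EE samplers, and we make no claim of slow convergence for the EE move.

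The earlier lower bounds that we know of are of a different kind. Schmidler and Woodard [16] use hitting times and conductance for multimodal targets. Barta [4] shows that interacting tempering with many levels can forget its initial state long before it converges. Atchadé and Wang [3] show that importance-resampling MCMC can converge as slowly as $1/n$. They also derive a rate for the EE sampler from the uniform ergodicity of $K$, through an empirical process bound specific to its acceptance ratio. That small perturbations can destroy geometric ergodicity is known from [15]; in our example the perturbation is the unbiased sampling error of an exact i.i.d. sample.

Several of our tools have precedents. The second-order expansion by $V$-statistics follows [1, 8]. Peres and Qin [13] use runs of steps that are never reused to study step-reinforced random walks on finite groups. The entropy argument for finite spaces is of the type used for streaming algorithms in [10]. Our main estimate, Lemma 4.4, says that the sampler cannot overfit the auxiliary sample. Blanc [6] proves a statement of this nature for subsampling queries that return few bits. Here the state may record each input exactly, and mixing takes the place of the limit on bits.

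Section 2 describes the algorithms. Section 3 states the results and presents the main example. The proofs are in Section 4.

## 2. A class of resampling algorithms

Let $\mathcal X$ and $\mathcal Y$ be Polish spaces, and let $T$ be a Markov kernel from $\mathcal Y\times\mathcal X$ to $\mathcal X$. We write $T(y,x,f)=\int T(y,x,dx')f(x')$. For a probability measure $\mu$ on $\mathcal Y$, set
$$P_\mu(x,\cdot)=\int\mu(dy)\,T(y,x,\cdot).$$

### 2.1. The algorithm

Let $\{Y_n,n\ge0\}$ be a Markov chain on $\mathcal Y$ with kernel $Q$ and invariant law $\nu$. Put $\mu_n=n^{-1}\sum_{i=1}^n\delta_{Y_i}$. The initial state $X_1$ is independent of this chain.

**Algorithm 2.1.** At time $n\ge1$:

1. Draw $I_n$ uniformly from $\{1,\dots,n\}$, and take $Z_n=Y_{I_n}$ as the *input*.
2. Draw $X_{n+1}$ from $T(Z_n,X_n,\cdot)$.

We call $(T,Q)$ a *scheme*. Given $\mathcal F_n=\sigma(X_1,\dots,X_n,Y_0,\dots,Y_n)$, the variables $X_{n+1}$ and $Y_{n+1}$ are independent, with laws $P_{\mu_n}(X_n,\cdot)$ and $Q(Y_n,\cdot)$. The *limiting kernel* is $K=P_\nu$, and its invariant law $\pi$ is the target.

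### 2.2. Local moves and the EE sampler

The two-level algorithms of [2] with constant weight function have $\mathcal Y=\mathcal X$ and $T=\theta P+(1-\theta)T'$, where $P$ is a $\pi$-invariant kernel that ignores the input. In the EE sampler without energy rings, $T'$ proposes the input and applies the Metropolis–Hastings rule.

For $\theta\in[0,1)$, the *$\theta$-mixture* of a scheme is obtained by replacing $T$ with $\theta K+(1-\theta)T$. It has the same limiting kernel. For $\theta>0$ it has the form just described, with $K$ itself as the local kernel.

## 3. Asymptotics and burn-in

### 3.1. Notation and assumptions

We write $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$, and $\mathcal L(X)$ for the law of $X$. A subscript $x$ means that $X_1=x$. The letters $c,C$ denote positive constants that may change from line to line.

The Dobrushin coefficient of a kernel $P$ is $\sup_{x,x'}\|P(x,\cdot)-P(x',\cdot)\|$. It is submultiplicative. The *mixing time* $\tau(P)$ is the least $t\ge1$ for which the coefficient of $P^t$ is at most $1/2$. The kernel is uniformly ergodic exactly when $\tau(P)<\infty$. In that case, if $\varpi$ is its invariant law and $h$ is bounded with $\varpi(h)=0$, we set
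$$\sigma_P^2(h)=\varpi(h^2)+2\sum_{j\ge1}\varpi(hP^jh).$$

We compare two assumptions.

**Assumption (U).** The kernels $K$ and $Q$ are uniformly ergodic.

**Assumption (G$_\lambda$).** The auxiliary chain is i.i.d. and $K$ is aperiodic. There are a function $V:\mathcal X\to[1,\infty)$, a set $\mathcal C$, a probability measure $\phi$ with $\phi(\mathcal C)>0$, and constants $b<\infty$, $\varepsilon>0$, $n_0\ge1$ such that
$$KV\le\lambda V+b\mathbf 1_{\mathcal C},\qquad K^{n_0}(x,\cdot)\ge\varepsilon\phi\quad(x\in\mathcal C).$$

For $\lambda<1$, (G$_\lambda$) implies $\|K^n(x,\cdot)-\pi\|\le CV(x)\rho^n$ for some $\rho<1$ ([12], Theorem 15.0.1). Neither assumption concerns $P_\mu$ for $\mu\neq\nu$.

### 3.2. Law of large numbers and central limit theorem

Assume (U), and let $f$ be bounded and measurable with $\pi(f)=0$. Define
$$U=\sum_{j\ge0}K^jf,\qquad H(x,y)=T(y,x,U)-KU(x),\qquad g(y)=\int\pi(dx)H(x,y).$$
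These functions are bounded, and $\nu(g)=0$.

**Theorem 3.1.** *Assume (U). For any initial laws, $\|\mathcal L(X_n)-\pi\|\to0$. For $f$ as above, $S_n=\sum_{k=1}^nf(X_k)$ satisfies $S_n/n\to0$ almost surely, and*
$$n^{-1/2}S_n\Rightarrow\mathcal N\big(0,\ \sigma_K^2(f)+2\sigma_Q^2(g)\big),$$
*with convergence of all moments.*

*Proof.* See Section 4.3. ∎

The variance has the form found in [5, 8], with coefficient $2$ where Theorem 3.3 of [2] has $4$. What is new is that (U) suffices.

**Remark 3.1.** Let $X\sim\pi$ and $Z\sim\nu$ be independent, and let $X'\sim T(Z,X,\cdot)$. Then $U(X')-KU(X)$ has second moment $\sigma_K^2(f)$, and its conditional mean given $Z$ is $g(Z)$. Hence $\nu(g^2)\le\sigma_K^2(f)$. For an i.i.d. auxiliary chain, the variance in Theorem 3.1 therefore lies between $\sigma_K^2(f)$ and $3\sigma_K^2(f)$.

### 3.3. Failure under geometric ergodicity

**Theorem 3.2.** *Fix $\lambda\in(0,1)$ and $\theta\in[0,1)$.*

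*(a) There is a scheme on a countable space $\mathcal X=\mathcal Y$, satisfying (G$_\lambda$) with $\nu=\pi$, whose $\theta$-mixture has the following property. From every initial state, almost surely,*
$$\sup_x\|P_{\mu_n}(x,\cdot)-K(x,\cdot)\|\to0\qquad\text{and}\qquad V(X_n)\to\infty.$$

*(b) For every $\delta>0$ there is a scheme with $\mathcal X$ countable and $\mathcal Y=[0,1)$, satisfying (G$_\lambda$) and $\sup_{x,y}T(y,x,V)/V(x)<\infty$, whose $\theta$-mixture has $\mathbb P_x(V(X_n)\to\infty)\ge1-\delta$ for some $x$ with $\pi(\{x\})>0$.*

*Proof.* See Section 4.4. ∎

When $V(X_n)\to\infty$, the sampler eventually leaves every finite set, and the law of large numbers fails for indicator functions. The drift argument in Lemma 4.1 of [2] combines a bound $T(y,x,V)\le CV(x)$ with a lower bound on $\theta$. Part (b) shows that, for a general move, the first condition is not enough without the second.

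### 3.4. The length of the burn-in

**Theorem 3.3.** *Let $\tau\ge2$ be an integer and $\delta\in(0,1/4]$. There are a scheme on a finite space $\mathcal X=\mathcal Y$ and a set $\mathcal D$ with the following properties. The auxiliary chain is an i.i.d. sample from $\pi$, $\tau(K)\le\tau$, and $\pi(\mathcal D)\le\delta$. For every $x\notin\mathcal D$ and $n>\tau$,*
$$\mathbb P_x\big(X_k\in\mathcal D\text{ for all }\tau<k\le n\big)\ge1-n2^{-\tau}.$$
*For the $\theta$-mixture, $0<\theta<1$, this probability is at least $1-Cne^{-c\tau}$, where $c,C$ depend only on $\theta$.*

*Proof.* See Section 4.5. ∎

In the $\theta$-mixture, the auxiliary sample is exact, and the local and limiting kernels both mix in $\tau$ steps. The sampler still needs exponential time. The next result limits how bad this can be.

**Theorem 3.4.** *Suppose that the auxiliary chain is i.i.d. and that $\tau(K)\le\tau$ for an integer $\tau$. For any initial law and all integers $n,s\ge1$,*
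$$\|\mathcal L(X_n)-\pi\|\le3\cdot2^{-s}+\frac{264\,s^2\tau2^\tau}{n}.\tag{1}$$
*If $\mathcal X$ is finite and $n>s\tau$, then also*
$$\|\mathcal L(X_n)-\pi\|\le2^{-s}+\Big(\frac{s\tau\log|\mathcal X|}{2(n-s\tau)}\Big)^{1/2}.\tag{2}$$

*Proof.* See Section 4.6. ∎

Define the *burn-in* of a scheme as the least $n\ge1$ such that $\|\mathcal L_x(X_k)-\pi\|\le1/4$ for all $x$ and all $k\ge n$. Let $B(\tau)$ be the largest burn-in among schemes with an i.i.d. auxiliary chain and $\tau(K)\le\tau$. Let $B(\tau,d)$ be the same quantity under the further restriction $\log|\mathcal X|\le d$.

**Corollary 3.1.** *There are absolute constants $c,C$ such that, for all integers $\tau\ge2$ and all $d\ge\tau^2$,*
$$c\,2^\tau\le B(\tau)\le C\tau2^\tau,$$
$$c\min\Big(2^\tau,\frac{\tau d}{\log^2d}\Big)\le B(\tau,d)\le C\tau\min(2^\tau,d).$$

*Proof.* See Section 4.7. ∎

Up to logarithms, resampling can thus multiply the mixing time by the number of bits in the state, until the ceiling $2^\tau$ is reached. We do not know whether the factor $\tau$ in the upper bound on $B(\tau)$ is needed.

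The exponential loss also occurs in classical adaptive MCMC, where every kernel preserves $\pi$. In that case the sampler must start out of equilibrium.

**Proposition 3.1.** *Let $\tau\ge2$ be an integer and $\delta>0$. There is a scheme on finite spaces, with an i.i.d. auxiliary chain and $\tau(K)\le\tau$, in which $\pi$ is positive and every $T(y,\cdot,\cdot)$ is $\pi$-reversible, such that for some $x$ and all $n\ge1$,*
$$\|\mathcal L_x(X_n)-\pi\|\ge1-\delta-n2^{-\tau}.$$

*Proof.* See Section 4.8. ∎

### 3.5. An example

Exact draws from a diffuse law never repeat, whereas about half of the inputs of Algorithm 2.1 are repeats. The following move keeps its memory for as long as it keeps seeing repeats.

Fix $\tau\ge2$, a capacity $m\le\infty$, and an alphabet $\mathcal A$ with its uniform law. A state is a triple $(z,w,\kappa)$. Here $z\in\mathcal A^\tau$ is a register, $w$ is a finite list of at most $m+\tau$ letters, and $\kappa\in\{0,\dots,\tau\}$ is a counter. The list is empty when $\kappa=0$. A letter is *recognized* if it occurs in $z$ or $w$. Reading a letter $\alpha$ has three effects.

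1. The counter becomes $\tau$ if $\alpha$ is recognized, and $\max(\kappa-1,0)$ otherwise.
2. If the new counter is $0$, the list is erased. Otherwise $z_1$ is appended, unless it is already listed or the list is full.
3. The register becomes $(z_2,\dots,z_\tau,\alpha)$.

Let $K$ be the kernel that reads a uniform letter, and put $\mathcal D=\{\kappa>0\}$. From any state, $\tau$ consecutive unrecognized letters $\alpha_1,\dots,\alpha_\tau$ lead to
$$\big((\alpha_1,\dots,\alpha_\tau),\varnothing,0\big).\tag{3}$$

Theorem 3.3 uses a finite version of this move. The infinite version shows why Theorem 3.1 needs a new argument. Take $\mathcal Y=\mathcal A=[0,1]$, $m=\infty$, and an i.i.d. uniform auxiliary chain. Then $K^\tau(x,\cdot)=\pi$ for every $x$, and $\pi(\mathcal D)=0$.

Now freeze the kernel $P_{\mu_n}$. The resulting chain eventually reads the string $Y_1Y_1Y_2Y_2\cdots Y_nY_n$. From the second letter of this string onwards its counter is positive, so it retains all $n$ letters and recognizes every later input. Hence, for every $n$, every invariant law of $P_{\mu_n}$ gives $\mathcal D$ mass one.

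By Theorem 3.1, the sampler nevertheless spends a vanishing fraction of its time in $\mathcal D$. Its convergence cannot be proved by comparison with the invariant laws of $P_{\mu_n}$, which is the route taken in [2, 5, 7, 8].

## 4. Proofs

We write $X_{k+1}=\Phi(Z_k,X_k,\xi_k)$, where $\Phi$ is measurable and the $\xi_k$ are i.i.d. uniform variables, independent of everything else.

In a $\theta$-mixture, each time is independently a resampling time with probability $\beta=1-\theta$. At the other times the input is an independent draw from $\nu$. A resampling time is a *repeat* if its index has been drawn before, and is *fresh* otherwise.

### 4.1. Preliminary results on the resampled indices

Let $D_k$ be the number of distinct indices drawn before time $k$, and put $F_k=k-D_k$. Both sequences are nondecreasing. Given the past, time $k$ is a repeat with probability $\beta D_k/k$ and is fresh with probability $\beta F_k/k$.

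**Lemma 4.1.** *Let $\theta=0$. For $k\ge2$, $\mathbb EF_k=k/2$ and $\operatorname{Var}F_k\le k/4$. For $t\ge1$, the probability that some $t$ consecutive times in $\{1,\dots,n-1\}$ contain no repeat is at most $n2^{-t}$.*

*Proof.* We have $F_1=F_2=1$, and $F_{k+1}-F_k$ is the indicator of a repeat at time $k$. The formula for the mean follows by induction.

Let $\psi$ be convex. The function $1-u/k$ is decreasing in $u$, while $\psi(u+1)-\psi(u)$ is nondecreasing. By Chebyshev's association inequality, for $k\ge2$,
$$\begin{aligned}\mathbb E\psi(F_{k+1})&=\mathbb E\psi(F_k)+\mathbb E\big[(1-F_k/k)(\psi(F_k+1)-\psi(F_k))\big]\\&\le\tfrac12\mathbb E\big[\psi(F_k)+\psi(F_k+1)\big].\end{aligned}$$
Induction, starting from Jensen's inequality at $k=2$, gives $\mathbb E\psi(F_k)\le\mathbb E\psi(\mathrm{Bin}(k,1/2))$. This proves the variance bound.

Twice a Bernoulli$(1/2)$ variable has $j$th moment $2^{j-1}\le j!$ for $j\ge1$, so its moments are at most those of a standard exponential variable. Expanding the power of a sum of $k$ independent copies, we get
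$$\mathbb E(2F_k)^t\le k(k+1)\cdots(k+t-1),\qquad k\ge2.$$
The sequence $F$ is constant along a run of fresh times. The probability that $k,\dots,k+t-1$ are all fresh is therefore $\mathbb EF_k^t/[k(k+1)\cdots(k+t-1)]$. This is at most $2^{-t}$ for $k\ge2$, and equals $1/t!\le2^{1-t}$ for $k=1$. Sum over $k\le n-t$. ∎

**Lemma 4.2.** *Let $\theta\in[0,1)$. Any given $t$ consecutive times contain no repeat with probability at most $Ce^{-ct}$, where $c,C$ depend only on $\theta$. The number $N_n$ of repeats up to time $n$ satisfies $\liminf N_n/n\ge\beta^2/8$ almost surely.*

*Proof.* Generate the process $D_j$ from i.i.d. uniform variables $u_j$, declaring $j$ fresh when $u_j\le\beta(1-D_j/j)$. If $D_k<\beta k/8$, then $D_j/j\le1/4$ for $k/2\le j<k$, so each such $j$ with $u_j\le3\beta/4$ is fresh. Hence
$$\mathbb P(D_k<\beta k/8)\le\mathbb P\big(\mathrm{Bin}(\lfloor k/2\rfloor,3\beta/4)<\beta k/8\big)\le Ce^{-ck}.$$

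The last $h=\lfloor t/2\rfloor$ of the given times begin at some $k\ge h$. On $\{D_k\ge\beta k/8\}$, each of them is a repeat with conditional probability at least $\beta^2/16$. This proves the first claim.

By the Borel–Cantelli lemma, $\beta D_k/k\ge\beta^2/8$ for all large $k$. The second claim follows from the strong law for bounded martingale differences. ∎

### 4.2. Restarting the sampler

Fix $x_0\in\mathcal X$ and an integer $\tau\ge\tau(K)$. For $a\ge1$, let $\{X_k^{[a]},k\ge a\}$ start from $x_0$ at time $a$ and use the same $Z_k$ and $\xi_k$ as the sampler.

**Lemma 4.3.** *Let $a<n$, and let $\mathcal G$ be a $\sigma$-field such that $X_a$ is $\mathcal G$-measurable, the inputs $Z_a,\dots,Z_{n-1}$ are conditionally independent given $\mathcal G$, and $(\xi_k)_{k\ge a}$ is independent of $\mathcal G\vee\sigma(Z_a,\dots,Z_{n-1})$. Suppose that $[a,n)$ contains $L$ disjoint blocks of $\tau$ consecutive times, chosen $\mathcal G$-measurably, on which $\|\mathcal L(Z_k\mid\mathcal G)-\nu\|\le\eta$. Then*
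$$\big\|\mathcal L(X_n\mid\mathcal G)-\mathcal L(X_n^{[a]}\mid\mathcal G)\big\|\le(1/2+2\tau\eta)^L.$$

*Proof.* Given $\mathcal G$, both processes are Markov chains with the kernels $P_{\nu_k}$, where $\nu_k=\mathcal L(Z_k\mid\mathcal G)$. Over each block, the product of these kernels is within $\tau\eta$ of $K^\tau$, uniformly in the initial state. Its Dobrushin coefficient is thus at most $1/2+2\tau\eta$. All other factors have coefficient at most one. ∎

Call a measurable function $G$ on $\mathcal X\times\mathcal Y^q$ *degenerate* if it integrates to zero under $\nu$ in each of its last $q$ arguments, whatever the values of the others. Put
$$W_n^G(x)=n^{-q}\sum_{i_1,\dots,i_q=1}^nG(x,Y_{i_1},\dots,Y_{i_q}).$$
The supremum of $|W_n^G|$ need not tend to zero. The next lemma shows that $W_n^G$ is small at the point where the sampler actually is.

**Lemma 4.4.** *Assume (U). Let $q\in\{1,2\}$, and let $p\ge2$ be an even integer. There is a constant $C$ such that, for all bounded degenerate $G$ and all $n\ge1$,*
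$$\|W_n^G(X_n)\|_{L^p}\le C|G|_\infty\Big(\frac{\log(n+1)}{\sqrt n}\Big)^q.$$

*Proof.* We may take $|G|_\infty\le1$ and $n$ large. Write $W=W_n^G$, $m=\tau\lceil\log^2n\rceil$ and $a=n-m$. We call $[a,n)$ the window.

*Step 1: cutting the auxiliary chain into cells.* Since $Q$ is uniformly ergodic, there are $\rho<1$, $n_0\ge1$, $\varepsilon\in(0,1)$ and a probability measure $\phi$ such that, for all $y$ and $j$,
$$\|Q^j(y,\cdot)-\nu\|\le C\rho^j,\qquad Q^{n_0}(y,\cdot)\ge\varepsilon\phi$$
([12], Theorem 16.0.2). Choose $r\ge1$ with $\sup_y\|Q^r(y,\cdot)-\nu\|\le1/(8\tau)$, and put $\ell=r+n_0$. For $j\ge0$, *cell* $j$ is $\{j\ell+1,\dots,(j+1)\ell\}$, and its *mark* is the index $j\ell+r$.

Generate the chain one cell at a time. From $Y_{j\ell}$, run $r$ steps, and toss an independent Bernoulli$(\varepsilon)$ coin $\chi_j$. Draw $Y_{(j+1)\ell}$ from $\phi$ if $\chi_j=1$, and from $(Q^{n_0}(Y_{j\ell+r},\cdot)-\varepsilon\phi)/(1-\varepsilon)$ otherwise. Fill in the remaining values from the law of the chain given $Y_{j\ell+r}$ and $Y_{(j+1)\ell}$. Call the cell *sealed* if $\chi_j=1$.

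Given $\mathcal H=\sigma(\chi_j,Y_{j\ell}:j\ge0)$, the contents of different cells are independent. In a sealed cell, the value at the mark has conditional law $Q^r(Y_{j\ell},\cdot)$.

Call a time $k$ in the window *private* if $I_k$ is the mark of a sealed cell from which no other time in $[1,n)$ draws. Call that cell private too. Divide the window into $m/\tau$ blocks of length $\tau$, and let $L$ be the number of blocks whose times are all private.

*Step 2: there are many private blocks.* Let $F$ count the sealed cells contained in $(a/2,a]$ from which nothing is drawn before time $a$. A given cell in this range is missed with probability at least $(1-2\ell/a)^a$, so $\mathbb EF\ge4c_1n$ for some $c_1>0$. Changing one index or one coin changes $F$ by at most one. The bounded differences inequality gives $\mathbb P(F<2c_1n)\le e^{-cn}$.

Call a time $k$ in the window *new* if $I_k$ is the mark of a sealed cell from which nothing was drawn before time $k$. On $\{F\ge2c_1n\}$, given the coins and the earlier indices, each time in the window is new with probability at least $(F-m)/n\ge c_1$. The number of blocks consisting of new times then dominates a $\mathrm{Bin}(m/\tau,c_1^\tau)$ variable. For some $c_2>0$, this number is at least $2c_2m$, except with probability $Ce^{-cm}$.

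A *return* is a time in the window that draws from a cell already used in the window. Each time is a return with conditional probability at most $m\ell/a$. The probability of at least $c_2m$ returns is therefore at most $2^m(m\ell/a)^{c_2m}$. A new time is private unless there is a later return to its cell, and each return spoils at most one new time. Thus $\mathbb P(L<c_2m)\le Ce^{-cm}$, and
$$\mathbb E(3/4)^L\le Ce^{-c\log^2n}.\tag{4}$$

*Step 3: replacing $X_n$ by $X_n^{[a]}$.* Let $\mathcal G$ be generated by $\mathcal H$, $X_1$, $(I_k)_{k<n}$, $(\xi_k)_{k<a}$, and the values $Y_i$ outside the private cells. The set of private cells depends only on the indices and the coins.

The state $X_a$ and the inputs at nonprivate times are $\mathcal G$-measurable. The inputs at private times are conditionally independent, with laws within $1/(8\tau)$ of $\nu$. By Lemma 4.3, the conditional laws of $X_n$ and $X_n^{[a]}$ are within $(3/4)^L$ of each other.

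Let $\widetilde W$ be obtained from $W$ by deleting every term with an index in a private cell. It is a $\mathcal G$-measurable random function bounded by one, and $|W-\widetilde W|_\infty\le qm\ell/n$. Hence
$$\big|\mathbb E\widetilde W(X_n)^p-\mathbb E\widetilde W(X_n^{[a]})^p\big|\le\mathbb E(3/4)^L.$$
Together with (4), this gives
$$\|W(X_n)\|_{L^p}\le\|W(X_n^{[a]})\|_{L^p}+Cm/n.\tag{5}$$

*Step 4: moments for the restarted sampler.* Now condition only on the indices and the $\xi_k$, which leaves the law of the auxiliary chain unchanged. Then $X_n^{[a]}$ is a function of $(Y_j)_{j\in J}$, where $J=\{I_a,\dots,I_{n-1}\}$. Expand $W(X_n^{[a]})^p$ as an average over tuples $(i_1,\dots,i_s)\in\{1,\dots,n\}^s$, with $s=pq$.

Call a coordinate of the tuple *isolated* if its value $i$ is at distance more than $m$ from all other coordinates and from $J\cup\{0\}$. The law of
$$\big((Y_t)_{t\le i-m},\ Y_i,\ (Y_t)_{t\ge i+m}\big)$$
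is within $C\rho^m$ of a product measure with middle factor $\nu$. By degeneracy, a term with an isolated coordinate has expectation at most $C\rho^m$ in absolute value.

To count the other tuples, join two coordinates when their values are within distance $m$. A connected component with $v\ge2$ members can be placed in at most $Cnm^{v-1}\le C(nm)^{v/2}$ ways. A component with one member must lie within distance $m$ of $J\cup\{0\}$, which leaves at most $(m+1)(2m+1)\le C(nm)^{1/2}$ choices. So at most $C(nm)^{s/2}$ tuples have no isolated coordinate, and
$$\mathbb EW(X_n^{[a]})^p\le C(m/n)^{pq/2}+C\rho^m.$$
Since $q\le2$ and $m$ is of order $\log^2n$, the lemma follows from (5). ∎

### 4.3. Proof of Theorem 3.1

Write $P_k=P_{\mu_k}$. For bounded $h$, the function $T(y,x,h)-Kh(x)$ is degenerate. Lemma 4.4 gives
$$\|P_kh(X_k)-Kh(X_k)\|_{L^2}\le C|h|_\infty\frac{\log(k+1)}{\sqrt k}.\tag{6}$$
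In particular, $\|\mathcal L(X_{k+1})-\mathcal L(X_k)K\|\to0$. For fixed $s$, it follows that $\|\mathcal L(X_n)-\mathcal L(X_{n-s\tau})K^{s\tau}\|\to0$. Thus $\limsup_n\|\mathcal L(X_n)-\pi\|\le2^{-s}$ for every $s$, which proves the first assertion.

For the partial sums, we solve a second Poisson equation. With $K$ acting on the variable $x$, put
$$\widehat H(\cdot,y)=\sum_{j\ge0}K^j\big(H(\cdot,y)-g(y)\big),$$
$$G(x,y,y')=T\big(y',x,\widehat H(\cdot,y)\big)-K\widehat H(\cdot,y)(x).$$
Both functions are bounded and degenerate. Let $u_k=W_k^{\widehat H}$. Then
$$f=U-P_kU+W_k^H,\qquad W_k^H=\mu_k(g)+u_k-Ku_k,\qquad P_ku_k-Ku_k=W_k^G.$$
With $\Delta_k=U(X_{k+1})-P_kU(X_k)$, these identities give
$$S_n=\sum_{k=1}^n\Delta_k+\sum_{k=1}^n\mu_k(g)+R_n,$$
where
$$\begin{aligned}R_n={}&U(X_1)-U(X_{n+1})+\sum_{k=1}^n\big[u_k(X_k)-u_k(X_{k+1})\big]\\&+\sum_{k=1}^n\big[u_k(X_{k+1})-P_ku_k(X_k)\big]+\sum_{k=1}^nW_k^G(X_k).\end{aligned}$$

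Fix an even $p$. Since $|u_{k+1}-u_k|_\infty\le C/k$, summation by parts shows that the first sum in $R_n$ is $O(\log n)$. The same bound and Lemma 4.4 give $\|u_k(X_{k+1})\|_{L^p}\le C\log(k+1)/\sqrt k$. The second sum is a martingale, so Burkholder's inequality bounds its $L^p$ norm by $C\log^{3/2}n$. The third sum has $L^p$ norm $O(\log^3n)$, by Lemma 4.4 with $q=2$.

Next put $\hat g=\sum_{j\ge0}Q^jg$ and $\Delta_k'=\hat g(Y_{k+1})-Q\hat g(Y_k)$. Then $k\mu_k(g)=\sum_{i\le k}\Delta_i'+O(1)$. With $w_{n,k}=\sum_{j=k}^n1/j$, we obtain
$$\Big\|S_n-\sum_{k=1}^n(\Delta_k+w_{n,k}\Delta_k')\Big\|_{L^p}=O(\log^3n).\tag{7}$$
Moreover,
$$\sum_{k=1}^nw_{n,k}^2=\sum_{j,j'=1}^n\frac1{\max(j,j')}=2n-O(\log n).$$
Burkholder's inequality now gives $\|S_n\|_{L^p}\le C\sqrt n$. The case $p=4$ and the Borel–Cantelli lemma prove the strong law.

It remains to identify the limit of the conditional variances. Let $v=K(U^2)-(KU)^2$, so that $\pi(v)=\sigma_K^2(f)$. By (6), $\mathbb E(\Delta_k^2\mid\mathcal F_k)-v(X_k)\to0$ in $L^1$. The strong law for $v$ then gives
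$$\frac1n\sum_{k=1}^n\mathbb E(\Delta_k^2\mid\mathcal F_k)\to\sigma_K^2(f)\quad\text{in probability}.$$

Similarly, $\mathbb E((\Delta_k')^2\mid\mathcal F_k)=v'(Y_k)$, where $v'=Q(\hat g^2)-(Q\hat g)^2$ and $\nu(v')=\sigma_Q^2(g)$. By the uniform ergodicity of $Q$, the second moment of $n^{-1}\sum_kw_{n,k}^2(v'(Y_k)-\nu(v'))$ is $O(n^{-1}\log^4n)$. Finally, $\mathbb E(\Delta_k\Delta_k'\mid\mathcal F_k)=0$.

The martingale differences $n^{-1/2}(\Delta_k+w_{n,k}\Delta_k')$ are thus uniformly $O(n^{-1/2}\log n)$, and the sum of their conditional variances converges in probability to $\sigma_K^2(f)+2\sigma_Q^2(g)$. The martingale central limit theorem ([9], Corollary 3.1) and (7) give the stated limit. The moments converge because $n^{-1/2}S_n$ is bounded in every $L^p$. ∎

### 4.4. Proof of Theorem 3.2

In both parts the state contains a counter $\kappa\ge0$, and $V=R^\kappa$ with $R=2/\lambda$.

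*Part (a).* Fix an integer $M\ge R^2$. Let $\mathcal A$ be the set of nonempty finite words over $\{1,\dots,M\}$. Let $\eta$ be the law on $\mathcal A$ under which
$$\eta(|\alpha|\ge t)=(1+\log t)^{-1/2},\qquad t=1,2,\dots,$$
and the word is uniform given its length $|\alpha|$.

The states are the pairs $(z,\kappa)\in\mathcal A\times\{0,1,\dots\}$. Reading $\alpha$ sends $(z,\kappa)$ to $(\alpha,\kappa+|\alpha|)$ if $\alpha=z$, and to $(\alpha,\max(\kappa-1,0))$ otherwise. Let $K$ read a word with law $\eta$, and put $\mathcal C=\{\kappa=0\}$. Since $\eta(z)R^{|z|}\le(R/M)^{|z|}\le1/R$, we have
$$KV\le(2/R)V+\mathbf 1_{\mathcal C}=\lambda V+\mathbf 1_{\mathcal C}.$$

Fix a word $\alpha_0$. From any state in $\mathcal C$, the chain reaches $(\alpha_0,0)$ in two steps with probability at least $(1-2/M)\eta(\alpha_0)$. It can also do so in three steps. This gives the minorization and aperiodicity.

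Under the invariant law $\pi$, the coordinate $z$ has law $\eta$. Take the $Y_i$ i.i.d. with law $\pi$, and let $T(y,x,\cdot)$ read the first coordinate of $y$. Then $P_\pi=K$, and (G$_\lambda$) holds. Since the space is countable, $\|\mu_n-\pi\|\to0$ almost surely, which gives the convergence of the kernels.

For $u\ge1$, say that a *$u$-tie* occurs at an even time $k\in[2^{u+1},2^{u+2})$ if $k$ and $k+1$ are both resampling times and draw the same index in $(2^u,2^{u+1}]$. These are $2^u$ independent events, each of probability at least $\beta^22^{-u-4}$. Let $A_u$ be the event that a $u$-tie occurs and that the word read at the first one has length at least $8^u$. Then
$$\mathbb P(A_u)\ge(1-e^{-\beta^2/16})(1+u\log8)^{-1/2}\ge c/\sqrt u.$$

The events $A_u$ involve disjoint sets of times and disjoint sets of auxiliary variables, so they are independent. The probability that no $A_u$ with $j<u\le2j$ occurs is at most $e^{-c\sqrt j}$, which is summable in $j$. Almost surely, one of them therefore occurs for every large $j$.

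The counter decreases by at most one per step. For all large $j$ and $2^{2j+2}\le n\le2^{2j+4}$, the counter of $X_n$ is thus at least $8^j-2^{2j+4}$. This tends to infinity.

*Part (b).* By Lemma 4.2, we can choose an integer $J\ge1$ such that, with probability at least $1-\delta$,
$$J(N_n+1)\ge2n\quad\text{for all }n\ge1.\tag{8}$$
Choose an integer $j_0$ with $2^{-j_0}R^J\le1/R$. Let the auxiliary variables be i.i.d. uniform on $[0,1)$.

A state is a pair $(w,\kappa)$, where $w$ is a finite list of half-open dyadic intervals, the $i$th of length $2^{-j_0-i}$. The only state with $\kappa=0$ is $o=(\varnothing,0)$. From $o$, the input $y$ leads to $(\varnothing,J)$ if $y<2^{-j_0}$, and to $o$ otherwise. From any other state, the counter increases by $J$ if $y$ lies in a listed interval, and decreases by one otherwise. The dyadic interval of the next length that contains $y$ is then appended. If the counter has reached zero, the list is erased.

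The listed intervals have total length at most $2^{-j_0}$. Hence $KV\le(2^{-j_0}R^J+1/R)V\le\lambda V$ away from $o$. Also $KV(o)\le2$ and $K(o,\{o\})>0$. So (G$_\lambda$) holds with $\mathcal C=\{o\}$. Clearly $T(y,x,V)\le R^JV(x)$, and $x=(\varnothing,J)$ has positive stationary mass.

Start the $\theta$-mixture at $x$. While the counter stays positive, every earlier input lies in a listed interval, so every repeat increases the counter by $J$. On the event (8), induction shows that the counter of $X_{n+1}$ is at least $J(N_n+1)-n\ge n$ for all $n\ge1$. ∎

### 4.5. Proof of Theorem 3.3

Use the move of Section 3.5 with finite $m$ and $\mathcal A=\{1,\dots,M\}$, where $M=\lceil\tau(m+2\tau)/\delta\rceil$. Under $K$, each letter is recognized with conditional probability at most $(m+2\tau)/M$. For every $x$, the law $K^\tau(x,\cdot)$ is therefore within $\delta$ of the law of (3) with i.i.d. uniform letters. It follows that $\tau(K)\le\tau$ and $\pi(\mathcal D)\le\delta$.

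Under $\pi$, the last letter of the register is uniform. Take the $Y_i$ i.i.d. with law $\pi$, and let $T(y,x,\cdot)$ read the last letter of the register of $y$. Then $P_\pi=K$.

Call a repeat an *$m$-repeat* if its index was first drawn at a time at most $m$.

**Lemma 4.5.** *Suppose that $X_1\notin\mathcal D$, and that every $\tau$ consecutive times in $\{1,\dots,n-1\}$ contain an $m$-repeat. Then $X_k\in\mathcal D$ for all $\tau<k\le n$.*

*Proof.* Let $\alpha_j$ be the letter read at time $j$. Assume that $X_i\in\mathcal D$ for $\tau<i\le k$, which is vacuous when $k\le\tau$. We claim that $X_k$ recognizes $\alpha_j$ for each $j\le\min(m,k-1)$.

If $j\ge k-\tau$, this letter is in the register. Otherwise it left the register at time $j+\tau$, when the list had at most $j+\tau-1<m+\tau$ entries. Since $X_{j+\tau+1},\dots,X_k\in\mathcal D$, it was listed at that point and has not been erased. This proves the claim.

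The claim applies at all earlier times as well, so every $m$-repeat up to time $k$ is recognized. If $\tau\le k<n$, there is an $m$-repeat among the times $k-\tau+1,\dots,k$. The counter of $X_{k+1}$ is then at least one, which completes the induction. ∎

Take $m=2^\tau$. For $n\le m$, every repeat before time $n$ is an $m$-repeat, and the two bounds of the theorem follow from Lemmas 4.1, 4.2 and 4.5. For $n>m$ they are trivial, since we may take $c\le\log2$ and $C\ge1$. ∎

### 4.6. Proof of Theorem 3.4

*Proof of (1).* Put $m=64s2^\tau$ and $a=n-m$. We may assume $n\ge4\tau m$, since otherwise the bound exceeds one. Let $\gamma=\frac12(1-\frac1{2\tau})$. By Lemma 4.1 and Chebyshev's inequality,
$$\mathbb P(F_a<\gamma n)\le\frac{n/4}{(n/(8\tau))^2}=\frac{16\tau^2}n.$$

On $\{F_a\ge\gamma n\}$, the indicators of fresh times in $[a,n)$ dominate i.i.d. Bernoulli$(\gamma)$ variables. For such variables, the mean waiting time for $\tau$ consecutive successes is $\sum_{j=1}^\tau\gamma^{-j}\le2^{\tau+2}$. A stretch of $2^{\tau+3}$ trials thus contains such a run with probability at least $1/2$. The interval $[a,n)$ consists of $8s$ such stretches. By Hoeffding's inequality, it contains $s$ disjoint runs of $\tau$ fresh times, except with conditional probability at most $e^{-9s/4}\le2^{-s}$.

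Select disjoint runs greedily from left to right, and keep the first $s$. Each ends at a stopping time. The probability that an index from a selected run is drawn again before time $n$ is therefore at most $s\tau m/a$. Likewise, the probability that one of the last $s\tau$ times shares its index with another time in $[a,n)$ is at most $s\tau m/a$.

Fix a sequence $I$ of indices for which none of these exceptions occurs. Apply Lemma 4.3 with $\eta=0$, conditioning on $X_1$, $(\xi_k)_{k<a}$, and all the $Y_i$ not used by the selected runs. This gives
$$\big\|\mathcal L(X_n\mid I)-\mathcal L(X_n^{[a]}\mid I)\big\|\le2^{-s}.$$
Given $I$, the last $s\tau$ inputs are i.i.d. with law $\nu$ and are independent of $X_{n-s\tau}^{[a]}$. Hence $\|\mathcal L(X_n^{[a]}\mid I)-\pi\|\le2^{-s}$. Altogether,
$$\|\mathcal L(X_n)-\pi\|\le3\cdot2^{-s}+\frac{16\tau^2}n+\frac{2s\tau m}a.$$
Since $a\ge n/2$ and $2\tau\le2^\tau$, this proves (1).

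*Proof of (2).* Write $\mathrm{KL}$ for relative entropy and $\mathsf I$ for mutual information. The index $I_k$ is independent of $(X_k,Y_1,\dots,Y_k)$. Convexity of relative entropy and independence of the $Y_i$ give
$$\mathsf I(X_k;Z_k)\le\frac1k\sum_{i=1}^k\mathsf I(X_k;Y_i)\le\frac1k\mathsf I(X_k;Y_1,\dots,Y_k)\le\frac{\log|\mathcal X|}k.$$
Since $Z_k\sim\nu$, data processing and the chain rule show that, for any law $\varpi$ on $\mathcal X$,
$$\begin{aligned}\mathrm{KL}\big(\mathcal L(X_{k+1})\,\|\,\varpi K\big)&\le\mathrm{KL}\big(\mathcal L(X_k,Z_k)\,\|\,\varpi\otimes\nu\big)\\&=\mathrm{KL}\big(\mathcal L(X_k)\,\|\,\varpi\big)+\mathsf I(X_k;Z_k).\end{aligned}$$
Iterating from time $a=n-s\tau$, we get
$$\mathrm{KL}\big(\mathcal L(X_n)\,\|\,\mathcal L(X_a)K^{s\tau}\big)\le\frac{s\tau\log|\mathcal X|}a.$$
Pinsker's inequality and the bound $\|\mathcal L(X_a)K^{s\tau}-\pi\|\le2^{-s}$ give (2). ∎

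### 4.7. Proof of Corollary 3.1

The upper bounds follow from (1) with $s=5$ and from (2) with $s=3$.

Every burn-in is at least one, so for the lower bounds we may assume that $\tau\ge5$ and that $d$ exceeds a large absolute constant. Use the scheme of Section 4.5 with $\delta=1/8$, started outside $\mathcal D$. Its burn-in exceeds any $n$ with $\mathbb P(X_n\in\mathcal D)\ge3/4$. Taking $m=2^\tau$ and $n=2^{\tau-2}$ proves the lower bound on $B(\tau)$.

For $B(\tau,d)$, take $m=\lfloor d/(10\log d)\rfloor$. Then $\tau\le\sqrt d\le m/2$ and $M+1\le d^2$, so
$$\log|\mathcal X|\le(m+2\tau)\log(M+1)+\log(\tau+1)\le d.$$

Suppose first that $\tau\le4\log_2d$. Lemmas 4.1 and 4.5 give $\mathbb P(X_n\in\mathcal D)\ge3/4$ for $n=\min(m,2^{\tau-2})$. This suffices, because $m\ge c\tau d/\log^2d$ in this case.

Suppose now that $\tau>4\log_2d$. Put $h=\lfloor\tau/2\rfloor$ and $n=\lfloor hm/(12\log d)\rfloor$. Then $\tau<n\le d^2$ and $n\ge c\tau d/\log^2d$. Any $\tau$ consecutive times include $h$ consecutive times that are all at most $m$, or all greater than $m$.

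By Lemma 4.1, the probability that some run of the first kind has no $m$-repeat is at most $(m+1)2^{-h}\le2/d$. The same lemma and Chebyshev's inequality give $D_{m+1}\ge m/4$, except with probability at most $4/m$. On this event, given the first $m$ indices, the times in $(m,n)$ are independently $m$-repeats, each with probability at least $m/(4n)$. Some run of the second kind then has no $m$-repeat with probability at most $ne^{-hm/(4n)}\le1/d$.

By Lemma 4.5, $\mathbb P(X_n\in\mathcal D)\ge1-3/d-4/m\ge3/4$. ∎

### 4.8. Proof of Proposition 3.1

Put $m=2^\tau$, and let the auxiliary variables be i.i.d. uniform on $\mathcal Y=\{1,\dots,4\tau m\}$. Call a word over $\mathcal Y$ *live* if it has length at most $m$ and no $\tau$ consecutive letters are all first occurrences. Let $\mathcal X$ consist of the live words and a further state $o$. Define $F_y(w)=wy$ if this word is live, $F_y(w)=o$ otherwise, and $F_y(o)=o$.

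Consider first the deterministic move $F_y$. With independent uniform inputs, it reaches $o$ within $\tau$ steps from every state, with probability at least $3/4$. Under Algorithm 2.1 started from the empty word, a repeat is never a first occurrence. Lemma 4.1 therefore gives $\mathbb P(X_n=o)\le n2^{-\tau}$ for $n\le m$.

We now perturb this move to make it reversible. For large $R$, let $\pi$ be proportional to $R^{|w|}$ on live words and to $R^{m+1}$ at $o$. For each live word $w$, set
$$T(y,w,\{F_y(w)\})=1-R^{-1/2},$$
$$T(y,F_y(w),\{w\})=(1-R^{-1/2})\frac{\pi(w)}{\pi(F_y(w))},$$
and put the remaining mass on the diagonal. Each reverse probability is at most $1/R$, so for large $R$ this defines a $\pi$-reversible kernel for every $y$.

As $R\to\infty$, these kernels converge to the deterministic moves, and $\pi(o)\to1$. For $R$ large enough, we therefore have $K^\tau(x,\{o\})\ge1/2$ for all $x$, so that $\tau(K)\le\tau$. From the empty word, we also have
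$$\pi(o)-\mathbb P(X_n=o)\ge1-\delta-n2^{-\tau},\qquad n\le m.$$
For $n>m$ the claimed bound is trivial. ∎

## References

[1] Andrieu, C., Jasra, A., Doucet, A. and Del Moral, P. (2011). On nonlinear Markov chain Monte Carlo. *Bernoulli* **17** 987–1014.

[2] Atchadé, Y. F. (2010). A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. *Ann. Appl. Probab.* **20** 841–868.

[3] Atchadé, Y. and Wang, Y. (2015). On the convergence rates of some adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* **52** 811–825.

[4] Barta, W. (2014). Forgetting the starting distribution in finite interacting tempering. arXiv:1406.0547.

[5] Bercu, B., Del Moral, P. and Doucet, A. (2012). Fluctuations of interacting Markov chain Monte Carlo methods. *Stochastic Process. Appl.* **122** 1304–1331.

[6] Blanc, G. (2023). Subsampling suffices for adaptive data analysis. arXiv:2302.08661.

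[7] Fort, G., Moulines, E. and Priouret, P. (2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. *Ann. Statist.* **39** 3262–3289.

[8] Fort, G., Moulines, E., Priouret, P. and Vandekerkhove, P. (2014). A central limit theorem for adaptive and interacting Markov chains. *Bernoulli* **20** 457–485.

[9] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

[10] Jaeger, J. and Tessaro, S. (2019). Tight time-memory trade-offs for symmetric encryption. In *Advances in Cryptology, EUROCRYPT 2019*. Springer.

[11] Kou, S. C., Zhou, Q. and Wong, W. H. (2006). Equi-energy sampler with applications in statistical inference and statistical mechanics. *Ann. Statist.* **34** 1581–1619.

[12] Meyn, S. P. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge Univ. Press.

[13] Peres, Y. and Qin, S. (2026). Mixing times of step-reinforced random walks. arXiv:2604.07207.

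[14] Roberts, G. O. and Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* **44** 458–475.

[15] Roberts, G. O., Rosenthal, J. S. and Schwartz, P. O. (1998). Convergence properties of perturbed Markov chains. *J. Appl. Probab.* **35** 1–11.

[16] Schmidler, S. C. and Woodard, D. B. (2010). Lower bounds on the convergence rates of adaptive MCMC methods. ORIE technical report, Cornell Univ.
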